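# A Logarithmic Approximation for Constant Capacity Network Design with Few Hubs and $1+\varepsilon$ Capacity

Claude

*Autonomous unpublished manuscript*

**Keywords:** service networks; fixed-charge flows; approximation algorithms; integer programming

## Abstract

We study fixed-charge network design on directed graphs with unit demands and a hard capacity $L\ge2$ on every arc. The commodities form $d$ groups, each sharing an origin or a destination. For every $\varepsilon\in(0,1]$, we give a randomized algorithm that routes each commodity on one path and places at most $\max\{(1+\varepsilon)L,\ L+d-1\}$ commodities on any arc. Its expected cost is $O(d\varepsilon^{-8}\log L)$ times the optimum for capacity $L$. The ratio does not depend on the size of the network, and the running time is polynomial for fixed $L$. For $d=1$ and fixed $\varepsilon$, the logarithmic ratio is optimal up to a constant factor, whereas exact capacities force a ratio of $L^{\Omega(1)}$, unless NP = RP. When $L$ is part of the input, the same loads are achieved with ratio $O(d\varepsilon^{-8}\log^3L)$ in quasi-polynomial time.

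## 1. Introduction

A carrier or network operator pays a fixed charge to open a link, and the link then carries a limited amount of traffic. Cui and Mirchandani (n.d.) model this situation as network design with a constant arc capacity limit $L$ (NDCL). They prove NP-completeness for $L=2$ and propose several families of inequalities to tighten the linear relaxation. Their work leaves open how close to the optimum an efficient method can provably get. With one destination, rounding the relaxation in the manner of Balinski (1961) gives a factor of $L$. We know of no sublinear guarantee for directed networks that depends on $L$ alone.

This paper shows that any fixed percentage of spare capacity improves this factor to $O(\log L)$. More generally, suppose that the unit-demand commodities form $d$ groups, each flowing into or out of one hub. We find an integral routing with arc loads at most $\max\{(1+\varepsilon)L,\ L+d-1\}$. On inputs of size $n$, its expected cost exceeds the optimum for capacity $L$ by a factor of

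- $O(d\varepsilon^{-8}\log L)$ in time $2^{O(L)}n^{O(1)}$, or
- $O(d\varepsilon^{-8}h^2L^{1/h}\log L)$ in time $n^{O(h)}$, for any integer $h\ge1$.

Fixed and routing costs are arbitrary nonnegative rationals. For one hub and fixed $\varepsilon$, the first bound is tight up to a constant factor, and it is exponentially smaller than any ratio possible with exact capacities, unless NP = RP.

The main difficulty is to remove all dependence on the network size. Independent rounding (Raghavan and Thompson, 1987) needs on the order of $\log n$ repetitions to control every arc. With fewer repetitions, nearly every long route may cross an overloaded arc. We therefore keep only a short initial segment of each sampled route and pass its flow to a backbone that is rounded separately. A dual argument then shows that the few commodities left over can be inserted cheaply, although they may displace others.

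The polyhedral literature on constant capacity networks includes the flow cover inequalities of Padberg et al. (1985) and their three-partition extension by Atamtürk et al. (2016). Chouman et al. (2017) evaluate cut-set inequalities for multicommodity design. On the complexity side, Even et al. (2005) show that directed fixed-charge flow is as hard to approximate as label cover. Chen et al. (2025) classify special cases of fixed-charge transportation.

The uncapacitated single-hub case without routing costs is the directed Steiner tree problem. For $k$ terminals, Charikar et al. (1999) give ratios $O(k^\beta)$, for any fixed $\beta>0$, in polynomial time and $O(\log^3k)$ in quasi-polynomial time. Our second bound extends these to hard capacities, with $L$ in place of $k$. It does not match the quasi-polynomial ratio $O(\log^2k/\log\log k)$ of Grandoni et al. (2019) and Ghuge and Nagarajan (2022). The latter paper and Antonakopoulos (2011) also treat directed buy-at-bulk design, where capacity can be bought without limit.

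The closest results for uniform hard capacities concern undirected networks. Hassin et al. (2004) obtain constant ratios for one sink when several cables may be installed on an edge. With hard limits, Andrews et al. (2016) treat edge capacities and Krishnaswamy et al. (2014) treat node capacities. Both allow general demand pairs, and both lose factors polylogarithmic in $n$ in cost and in capacity.

Section 2 defines the problem and gives the lower bounds. Section 3 introduces and solves a stronger formulation. Section 4 rounds it and proves the main theorem, and Section 5 concludes.

## 2. Model and Hardness

### 2.1. Problem Definition

Let $G=(N,A)$ be a directed graph. Arc $a$ has tail $i(a)$, head $j(a)$, fixed cost $f_a\ge0$ and routing cost $c_a\ge0$. Each commodity $k\in K$ must be sent along one path $P_k$ from $s_k$ to $t_k\ne s_k$. The *load* of an arc is the number of paths using it. For an arc set or walk $P$, we write $f(P)$ and $c(P)$ for the sums of the respective costs. NDCL asks for

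$$\mathrm{OPT}=\min\Big\{f\Big(\bigcup_kP_k\Big)+\sum_kc(P_k):\ \text{every load is at most }L\Big\}.$$

We assume that the instance is feasible and, without loss of generality, that $L\le|K|$.

We are also given a partition of $K$ into $d$ *groups*, each having a common destination or a common origin. Arguments about a single group are written for a common destination $t$. The other case follows by reversing the arcs. Within a group, an integral aggregate flow decomposes into one path per commodity and some cycles, which can be deleted.

Let $Z_0\le\mathrm{OPT}$ be the minimum cost of a fractional routing with capacities $L$ and unit costs $c_a+f_a/L$.

**Proposition 1.** *A routing with loads at most $L+d-1$ and cost at most $LZ_0$ can be found in polynomial time.*

*Proof.* Take an optimal fractional routing. By the integrality of minimum cost flows, each group's aggregate flow can be replaced by an integral flow of no greater linear cost that is bounded by the rounded-up arc values. Every load is then less than $L+d$. An arc with integral load $x$ costs at most $(f_a+c_a)x\le L(c_a+f_a/L)x$. □

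### 2.2. Computational Hardness

Two lower bounds show what can be expected. Both adapt known reductions, and both hold for one destination, acyclic networks and zero routing costs.

**Proposition 2.** *Unless NP = RP, no randomized polynomial-time algorithm has a ratio better than $\ln L-O(\ln\ln L)$ for fixed $L$, whatever loads it is allowed.*

*Proof.* Trevisan (2001) proves this bound for set cover with sets of size at most $L$. Create a commodity at each element, free arcs from each element to its sets, and an arc of fixed cost one from each set to $t$. Every routing gives a cover of the same cost. Every cover gives a routing of no greater cost with loads at most $L$. □

For exact capacities we follow the label cover approach of Even et al. (2005). A projection game has a bipartite graph with edge set $E$ and a map $\psi_e$ between label sets for each edge. The edge $e=(u,v)$ is satisfied if $\psi_e$ maps the label of $u$ to that of $v$. There is a constant $\kappa>0$ such that, for every fixed $r$, the following is NP-hard on games of maximum degree at most $5^r$: distinguish satisfiable games from those in which no labeling satisfies more than a $2^{-\kappa r}$ fraction of the edges (Feige, 1998; Raz, 1998).

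**Proposition 3.** *There is a constant $\kappa'>0$ such that, for every sufficiently large fixed $L$, approximating NDCL within $L^{\kappa'}$ with loads at most $L$ is NP-hard.*

*Proof.* Take $r=\lfloor\log_5L\rfloor$ and build the following network.

- Each left vertex $u$ holds $\deg u$ *real* commodities. It has an arc of fixed cost $\deg u$ to $(u,l)$ for each label $l$.
- Each right vertex $v$ holds $L-\deg v$ dummy commodities and has an arc to $t$. It receives an arc of fixed cost $\deg v$ from each $(v,l)$.
- For each edge $e=(u,v)$ and label $l$, there is a *connector* $(u,l)\to n_1\to n_2\to(v,\psi_e(l))$ on new nodes, with a side path $n_2\to n_3\to t$. There are $L-1$ dummy commodities at $n_1$ and one at $n_3$.

All other costs are zero. The instance is feasible, and a satisfiable game gives cost at most $2|E|$.

In a feasible routing, at most one unit enters a connector from $(u,l)$, and at least as much leaves it to $(v,\psi_e(l))$. After exchanging commodity names, we may assume that every real commodity crosses a connector completely. At most $\deg w$ real commodities pass through any vertex $w$ of the game.

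Suppose the cost is at most $2R|E|$, and let the *list* of a vertex consist of the labels whose arcs are used. Vertices with lists longer than $4R$ have total degree at most $|E|/2$. Hence at least $|E|/2$ real commodities avoid them. The connectors of one edge carry at most $4R$ of these commodities. Random labels from the lists therefore satisfy, in expectation, at least a $1/(128R^3)$ fraction of the edges. In the unsatisfiable case, this forces $R\ge(2^{\kappa r}/128)^{1/3}$. □

Taking $\varepsilon=1/(2L)$ in Proposition 3 shows that a ratio of the form $C(\varepsilon)\log L$ needs $C(\varepsilon)=\varepsilon^{-\Omega(1)}$, unless NP = RP.

## 3. Strengthening the Model with Bundles

### 3.1. The Bundle Formulation

Put $q=\lceil L/d\rceil$. A *bundle* $B$ is a set of at most $q$ commodities from one group, with a simple route for each. It is a *tree bundle* if its routes form a tree directed toward the hub.

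Let $f(B)$ be the fixed cost of the union of the routes, $c(B)$ their total routing cost, and $\mathrm{cost}(B)=f(B)+c(B)$. Let $n_a(B)$ count the routes that use arc $a$. The bundle formulation is

$$\min\sum_B\mathrm{cost}(B)\,y_B\quad\text{s.t.}\quad\sum_{B\ni k}y_B=1\ \ \forall k,\qquad\sum_Bn_a(B)\,y_B\le L\ \ \forall a,\qquad y\ge0.\tag{1}$$

We shall use the following *cutting rule* twice. Given commodities routed to the root of a tree, list them in depth-first order and cut the list into consecutive pieces of size $q$, the last possibly smaller. The $m$ commodities using a given tree edge are consecutive in the list. They therefore meet at most $m/q+2$ pieces.

**Lemma 1.** *Formulation (1) has a feasible solution supported on tree bundles with cost at most $3d\cdot\mathrm{OPT}$.*

*Proof.* Consider one group in an optimal routing. Cancel cycles in its aggregate flow, and call the result $\hat x$. Let each node with positive outflow independently choose one outgoing arc, with probability proportional to $\hat x_a$. Route the group along the chosen arcs. By induction in topological order, the expected load on $a$ is $\hat x_a$.

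Apply the cutting rule to the resulting tree, and let $y_B$ be the probability that $B$ is one of the pieces. Doing this for every group gives a feasible solution of (1) with no increase in routing cost. Only arcs of the optimal design are used. Each is charged at most $L/q+2d\le3d$ times in expectation. □

### 3.2. Solving the Formulation by Pricing

Give the constraints of (1) multipliers $\alpha_k$ and $\lambda_a\ge0$. Write $\alpha(B)=\sum_{k\in B}\alpha_k$ and $\lambda(B)=\sum_an_a(B)\lambda_a$. A *$\rho$-pricing oracle* either returns a bundle with

$$\alpha(B)>\lambda(B)+\mathrm{cost}(B)/\rho,\tag{2}$$

or *accepts*. It may accept only if $\alpha(B)\le\lambda(B)+2\,\mathrm{cost}(B)$ for every tree bundle. The capacity multipliers are not scaled by $\rho$, so approximate pricing causes no capacity violation. The next lemma is the usual approximate separation argument; see Carr and Vempala (2002).

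**Lemma 2.** *Suppose $Z_0>0$. With polynomially many calls to a $\rho$-pricing oracle, one can find a feasible solution of (1) with polynomial support and cost at most $12\rho d\cdot\mathrm{OPT}$.*

*Proof.* By Lemma 1 and weak duality, every accepted pair satisfies $\sum_k\alpha_k-L\sum_a\lambda_a\le6d\cdot\mathrm{OPT}$.

For a threshold $Z$, run the ellipsoid method on the system consisting of $\lambda\ge0$, $\sum_k\alpha_k-L\sum_a\lambda_a\ge Z$, and $\alpha(B)\le\lambda(B)+\mathrm{cost}(B)/\rho$ for all $B$. If it reaches an accepted pair that meets the threshold, then $Z\le6d\cdot\mathrm{OPT}$. Otherwise it produces polynomially many bundles whose constraints make the system infeasible. By duality, (1) restricted to these bundles has a solution of cost at most $\rho Z$.

Start with $Z=Z_0$ and double $Z$ until the second outcome occurs. □

### 3.3. Pricing for Small Capacities

**Lemma 3.** *There is a 1-pricing oracle with running time $2^{O(q)}n^{O(1)}$.*

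*Proof.* We combine color-coding (Alon et al., 1995) with the dynamic program of Erickson et al. (1987). For each group, construct $2^{O(q)}n^{O(1)}$ colorings of its commodities with $q$ colors, such that every set of at most $q$ commodities receives distinct colors in at least one of them.

Fix a coloring. For each node $v$ and nonempty color set $S$, let $W(v,S)$ be the least value obtainable from three rules:

- Commodity $k$ gives value $-\alpha_k$ at $s_k$ for its own color.
- Values for disjoint color sets at the same node may be added, giving a value for their union.
- A value for $S$ may be moved along arc $a$ at extra cost $f_a+|S|(c_a+\lambda_a)$.

These values are computed in order of $|S|$ by shortest path calculations. Each finite $W(t,S)$ yields a bundle with $\mathrm{cost}(B)+\lambda(B)-\alpha(B)\le W(t,S)$. Conversely, every tree bundle with distinct colors is generated at exactly this value. Return a bundle if some $W(t,S)$ is negative, and accept otherwise. □

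### 3.4. Pricing for Large Capacities

This oracle adapts height reduction (Zelikovsky, 1997; Helvig et al., 2001) and the recursive greedy method (Charikar et al., 1999). We give the details because the route lengths must not be scaled.

**Lemma 4.** *For every integer $h\ge1$, there is an $O(h^2q^{1/h})$-pricing oracle with running time $n^{O(h)}$.*

*Proof.* Consider one group. Put $b=\lceil q^{1/h}\rceil$, $\sigma=2bh$ and $\ell=\lambda+c+f/q$.

*An auxiliary tree.* Build a tree $\mathcal T$ of depth $h$ whose vertices are labeled by nodes of $G$, with root label $t$. A vertex at depth less than $h-1$ has a child labeled $u$ for each pair $(u,m)\in N\times\{1,\dots,q\}$. A vertex at depth $h-1$ has a leaf child labeled $s_k$ for each commodity $k$, and for these children we set $m=1$.

The edge above a child represents a shortest path from the child's label to the parent's label under the lengths $f/\sigma+m\ell$. The child is omitted if there is no such path. The *price* of the edge is the fixed cost of this path.

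Each leaf for commodity $k$ thus determines a walk to $t$. Its *gain* is $\alpha_k$ minus the $\ell$-length of the walk. The gain of a subtree is the sum, over commodities, of the largest positive gain among their leaves in the subtree.

*A violated bundle gives a good subtree.* Suppose a tree bundle satisfies $\alpha(B)>\lambda(B)+2\,\mathrm{cost}(B)$. Then $\alpha(B)>f(B)+\ell(B)$, where $\ell(B)$ is the total $\ell$-length of its routes.

List its commodities in depth-first order. Split the list recursively into at most $b$ intervals at a time, reaching singletons at level $h$. Label the whole list by $t$, and every interval at a level from $1$ to $h$ by the first node common to its routes. Join each interval to its parent by the corresponding path of $B$.

The commodities using an arc $a$ form an interval $D_a$. Below level one, a joining path uses $a$ only if the parent interval meets $D_a$ without being contained in it. Each level has at most two such parents. Hence $a$ is used at most $2b$ times per level, and the joining paths have total fixed cost at most $\sigma f(B)$.

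Replace the path above each interval of size $m$ by the chosen shortest path for $f/\sigma+m\ell$. This gives a subtree of $\mathcal T$ whose price is less than $\sigma$ times its gain.

*Finding a good subtree.* Round every positive leaf gain down to a power of two. The rounded gain is a monotone submodular function of the leaf set. Call price divided by a positive rounded gain the *ratio*.

For an edge $e$ at height $m$, we find a subtree with top edge $e$ whose ratio is within a factor $m$ of the best. The case $m=1$ is immediate. For $m>1$, call the procedure on all child edges, using marginal gains, and add the returned piece of least ratio. Repeat while a positive marginal gain remains. Return the best of the intermediate subtrees, counting the price of $e$.

To check the bound, suppose an optimal subtree has price $p_e+P$ and gain $V$, where $p_e$ is the price of $e$. While the current gain is below $V/m$, submodularity provides a child subtree of marginal ratio at most $P/((1-1/m)V)$. By induction, each added piece then has ratio at most $mP/V$. When the gain first reaches $V/m$, the overall ratio is at most $m(p_e+P)/V$.

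Each iteration raises the rounded gain of some commodity, and there are polynomially many rounded values. The total time is therefore $n^{O(h)}$.

Apply the procedure to every edge at the root. If a violated tree bundle exists, subadditivity shows that we obtain a subtree $S$ with $\mathrm{price}(S)<2\sigma h\cdot\mathrm{gain}(S)$. Accept if no group produces such a subtree.

*Extracting a bundle.* Keep the best leaf of each commodity with positive gain in $S$. Apply the cutting rule in $\mathcal T$, and delete cycles from the walks. The resulting bundles have total fixed cost at most $2\,\mathrm{price}(S)+\sum f(\text{walk})/q$. For $\rho=4\sigma h$,

$$\sum_B\big(\lambda(B)+\mathrm{cost}(B)/\rho\big)\le\frac{2\,\mathrm{price}(S)}{\rho}+\sum\ell(\text{walk})<\sum_B\alpha(B).$$

One of these bundles satisfies (2). □

## 4. Rounding the Bundle Formulation

We round each group separately. Fix a feasible solution $y$ of (1) and a group with destination $t$. Let $C$ be the cost of this group's bundles. Fix $\delta\le1/100$ with $1/\delta$ an integer, and assume $q\ge\delta^{-5}$. Set

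$$g=\delta^2q,\qquad\gamma=\delta^4q,\qquad\nu=\delta^{-7}.$$

A *strand* is a pair $p=(B,k)$ with $k\in B$ and $y_B>0$. It has *mass* $\mu_p=y_B\le1$, and its route is denoted $P_p$. The strands of commodity $k$ have total mass one and define a unit flow $x^k$. For a set $J$ of commodities, put

$$x^J=\sum_{k\in J}x^k,\qquad C_J=\sum_{p\text{ of }J}\mu_p\big(f(P_p)/q+c(P_p)\big).$$

Let $x$ be the flow of the entire group. Since bundles have at most $q$ routes, $\sum_JC_J\le C$ for any family of disjoint sets $J$.

### 4.1. One Round of Sampling

A *sample* consists of independent variables $Z_B\sim\mathrm{Binomial}(\nu,y_B)$. The bundles with $Z_B>0$ have expected total fixed cost at most $\nu C$.

**Lemma 5.** *Given a set $J$ of commodities, weights $w_k>0$ and a fresh sample, one can construct in randomized polynomial time an arc set $H_J$ and flows $\eta^k$ from $s_k$ to $t$ of values $v_k\in[0,1]$, for $k\in J$, such that:*

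1. *$\sum_k\eta^k_a\le(1+3\delta)x^J_a+3\delta q$ for every arc $a$, with certainty;*
2. *$\mathbb E\sum_kw_k(1-v_k)\le9\delta\sum_kw_k$;*
3. *the flows use only $H_J$ and the routes of sampled bundles, and $\mathbb E\big[f(H_J)+\sum_kc\cdot\eta^k\big]=O(\delta^{-4})\,C_J$.*

*Proof.* Give each strand the weight of its commodity, and order the strands by nonincreasing weight. Put $W=\sum_kw_k=\sum_p\mu_pw_p$. Steps 1–4 do not use the sample.

*Step 1: stems.* Process the strands in order. The *stem* $Q_p$ is the shortest initial segment of $P_p$, possibly a single node, that shares a node with the stems of earlier strands of total mass at least $g$. If no such segment exists, put $Q_p=P_p$. Call $p$ *direct* if $Q_p=P_p$, and *indirect* otherwise.

Let $I^+(p)$ be the set of earlier strands whose stems meet $Q_p$. Let $I(p)$ be the set of earlier strands whose stems meet $Q_p$ at a node other than its last. Then $\mu(I(p))<g$ for all $p$, and $\mu(I^+(p))\ge g$ for indirect $p$. We also have the following property.

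> $(*)$ In any set of strands whose stems contain a common arc, all but the last strand $p$ belong to $I(p)$.

*Step 2: leaders.* Make each strand a *candidate* independently with probability $\mu_p/(\delta g)\le1$. A candidate $p$ is a *leader* if $I(p)$ contains at most $\delta^{-2}$ candidates. By $(*)$, each arc lies on the stems of at most $\delta^{-2}+1$ leaders. This use of a random sample as gathering places is in the spirit of Gupta et al. (2003).

For indirect $p$, the set $I^+(p)$ contains no candidate with probability at most $e^{-1/\delta}\le\delta$. Now condition on $p'$ being its first candidate. Among the strands earlier than $p'$, this conditioning only excludes certain candidates. So $I(p')$ contains at most $1/\delta$ candidates in expectation, and $p'$ fails to be a leader with probability at most $\delta$. Thus $I^+(p)$ contains a leader with probability at least $1-2\delta$.

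When it does, *attach* $p$ to one such leader. Choose a node common to the two stems as the *junction* of $p$.

*Step 3: blocks.* For each leader, list its attached strands by the position of their junctions along its stem. Cut this list into consecutive *blocks* with masses in $[\gamma,\gamma+1)$, leaving a remainder of mass less than $\gamma$. Discard the strands in the remainder and in the last block. Call the other attached strands, and all direct strands, *served*.

A leader discards mass at most $3\gamma$, and each of its attached strands has weight at most its own. The expected weighted mass discarded is therefore at most

$$\sum_p\frac{\mu_p}{\delta g}\,3\gamma w_p=3\delta W.$$

Including the unattached indirect strands, the unserved strands have expected weighted mass at most $5\delta W$.

*Step 4: trunks.* For every block $\beta$, including the last block of each leader, create an auxiliary source with supply one. Send $\mu_p/\mu(\beta)$ from it to the junction of each $p\in\beta$, and onward along $P_p$ to $t$. The total flow on arc $a$ is at most $x^J_a/\gamma$.

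Round this flow with costs $f+\gamma c$ and capacities $\lceil x^J_a/\gamma\rceil$, using the integrality of minimum cost flows. For each block $\beta$, we obtain a *trunk* $T_\beta$ from one of its junctions to $t$. At most $x^J_a/\gamma+1$ trunks use arc $a$, and

$$\sum_\beta\big(f(T_\beta)+\gamma c(T_\beta)\big)\le\sum_p\mu_p\big(f(P_p)/\gamma+c(P_p)\big)\le\delta^{-4}C_J.\tag{3}$$

Let $H_J$ consist of the trunks and the stems of the leaders.

Give each served strand a walk to $t$. A direct strand follows its own route. An indirect strand in block $\beta$ follows its own stem to its junction. It then follows its leader's stem to the start of $T_{\beta'}$, where $\beta'$ is the next block of that leader, and finally follows $T_{\beta'}$.

*Step 5: sampled flow.* Strand $p=(B,k)$ *offers* $Z_B/\nu$ units. Write $F(X)$ for the total offer of a set $X$ of strands. Accept a served strand $p$ if

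$$F(I(p)\cup\{p\})\le2g/\delta$$

and, when $p$ belongs to a block $\beta$, also

$$F(\beta)\le(1+3\delta)\gamma.$$

Send every accepted offer along its walk. If a commodity now sends more than one unit, scale its flow down to one. This defines $\eta^k$ and $v_k$.

*Loads.* By $(*)$ and the first acceptance condition, strands traveling on their own stems put at most $2g/\delta=2\delta q$ on any arc.

On a leader's stem, the stretches traveled by two blocks that are not consecutive are arc-disjoint. Hence travel on leaders' stems contributes at most

$$2(\delta^{-2}+1)(1+3\delta)\gamma\le3\delta^2q.$$

Each trunk carries at most one block, so the trunks contribute at most $(1+3\delta)(x^J_a+\gamma)$. Adding the three bounds proves statement 1.

*Coverage.* Fix the outcome of Steps 1–4 and a served strand $p=(B,k)$. Rejection is an increasing event in the sample. Condition in turn on each of the $\nu$ trials defining $Z_B$ being a success. It follows that the expected rejected offer of $p$ is at most $\mu_p$ times the probability of rejection after $Z_B$ is increased by one. That increase raises any $F(X)$ by at most $q/\nu=\delta^3\gamma$.

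After the increase, $F(I(p)\cup\{p\})$ has mean at most $g+1+\delta^3\gamma\le2g$. By Markov's inequality, the first condition fails with probability at most $\delta$.

Before the increase, $F(\beta)$ has mean at most $\gamma+1\le(1+\delta)\gamma$. Its variance is at most $(q/\nu)\mu(\beta)\le2\delta^3\gamma^2$. Failure of the second condition requires a deviation of more than $\delta\gamma$. By Chebyshev's inequality, this has probability at most $2\delta$.

The expected weighted total of unserved and rejected offers is thus at most $8\delta W$. The total offer of a commodity has mean one and variance at most $1/\nu$. Its expected shortfall below one is therefore at most $\nu^{-1/2}\le\delta$. This proves statement 2.

*Cost.* Travel on the strands' own stems uses only sampled routes and has expected routing cost at most $C_J$. A leader $p$ incurs at most $f(P_p)+3\gamma c(P_p)$ in fixed and routing costs on its stem. Multiplying by $\mu_p/(\delta g)$ and summing gives at most $\delta^{-3}C_J$. By (3), the trunks cost at most $2\delta^{-4}C_J$. This proves statement 3. □

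### 4.2. Repetition within Cost Classes

Let $\phi_k=(f+c)\cdot x^k$. Then $\sum_k\phi_k\le qC$. For each integer $m$, define the *class*

$$J_m=\{k:\ q^m\le\phi_k<q^{m+1}\}.$$

Commodities with $\phi_k=0$ belong to no class.

**Lemma 6.** *One can construct in randomized polynomial time an arc set $H$, a set $D$ of commodities, and a unit flow $\xi^k$ on $H$ from $s_k$ to $t$ for every $k\notin D$ with $\phi_k>0$. For every class and every arc,*

$$\sum_{k\in J_m\setminus D}\xi^k_a\le\frac{(1+3\delta)x^{J_m}_a+3\delta q}{1-15\delta}.\tag{4}$$

*Moreover,*

$$\mathbb E f(H)=O(\delta^{-8}\log q)\,C,\qquad\mathbb E\sum_kc\cdot\xi^k=O(\delta^{-4})\,C,\qquad\mathbb E\sum_{k\in D}\phi_k\le C/q^2.$$

*Proof.* We use multiplicative weights (see Arora et al., 2012). Start with $w_k=\phi_k$ and perform $M=\lceil3\delta^{-1}\ln q\rceil$ rounds. In each round, draw one sample and apply Lemma 5 to every nonempty class with this same sample. Then multiply each $w_k$ by $2-v_k$.

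Let $H$ contain all sampled routes and all sets $H_J$ from all rounds. Its expected fixed cost is at most $M(\nu+O(\delta^{-4}))C$.

The expected total weight grows by a factor of at most $1+9\delta$ per round. Let $D$ consist of the commodities for which the sum of $1-v_k$ over the rounds exceeds $15\delta M$. Since $2-v\ge2^{1-v}$ on $[0,1]$, each of these ends with weight at least $\phi_k2^{15\delta M}\ge\phi_ke^{10\delta M}$. Hence

$$\mathbb E\sum_{k\in D}\phi_k\le e^{-\delta M}\sum_k\phi_k\le C/q^2.$$

Every other commodity in a class sends at least $(1-15\delta)M$ units over all rounds. Add its flows and normalize the sum to a unit flow $\xi^k$. Statements 1 and 3 of Lemma 5 give (4) and the routing cost bound. □

### 4.3. Completing the Routing

Two obstacles remain. The commodities in $D$ have not been routed, and the additive terms in (4) accumulate over arbitrarily many classes. One minimum cost flow computation overcomes both. Define

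$$U_a=\big\lceil(1+23\delta)x_a+12\delta q\big\rceil,\qquad\omega_a=\begin{cases}c_a,&a\in H,\\ f_a+c_a,&a\notin H.\end{cases}$$

Let $\Phi$ be the minimum cost of sending one unit from each origin $s_k$ of the group to $t$, with capacities $U$ and unit costs $\omega$. This problem is feasible because $x\le U$. An integral optimum gives a routing whose true cost is at most $f(H)+\Phi$.

**Lemma 7.** *For every outcome of Lemma 6,*

$$\Phi\le\frac1q\sum_k\phi_k+2q^2\sum_{k\in D}\phi_k+2\sum_kc\cdot\xi^k.$$

*Proof.* By duality, there are node potentials $\pi$ with $\pi(t)=0$ such that

$$\Phi=\sum_k\pi(s_k)-\sum_aU_a|\Lambda_a|,\qquad\Lambda_a=\{\theta\in\mathbb R:\ \pi(j(a))+\omega_a<\theta<\pi(i(a))\}.\tag{5}$$

Here $|\cdot|$ denotes length. Put $\Pi_k=\{\theta:0<\theta<\pi(s_k)\}$. For every interval $I$ and every unit flow $\zeta$ from $s_k$ to $t$,

$$|I\cap\Pi_k|\le\omega\cdot\zeta+\sum_a\zeta_a|I\cap\Lambda_a|.\tag{6}$$

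Indeed, at least one unit of $\zeta$ crosses each level $\theta\in\Pi_k$ downward. The levels of $I$ that arc $a$ crosses downward have total length at most $\omega_a+|I\cap\Lambda_a|$.

The idea is to apply (6) with different flows at different levels. For $k\in J_m$, put

$$I_m=[q^{m-1},q^{m+2}),\qquad I_m^+=[q^{m+2},\infty),\qquad e_k=|I_m\cap\Pi_k|.$$

Then

$$\pi(s_k)\le\phi_k/q+e_k+|I_m^+\cap\Pi_k|.$$

If the last term is positive, then $I_m\subseteq\Pi_k$, and so $e_k\ge q^{m+2}/2\ge\phi_k/\delta$. In that case, apply (6) to $I_m^+$ and $x^k$, and use $\omega\cdot x^k\le\phi_k\le\delta e_k$. In either case,

$$\pi(s_k)\le\phi_k/q+(1+\delta)e_k+\sum_ax^k_a|I_m^+\cap\Lambda_a|.\tag{7}$$

For $k\in D$, we use $e_k\le q^{m+2}\le q^2\phi_k$. For $k\notin D$, the flow $\xi^k$ lies in $H$, so (6) gives

$$e_k\le c\cdot\xi^k+\sum_a\xi^k_a|I_m\cap\Lambda_a|.$$

Finally, if $\phi_k=0$, then (6) gives $\pi(s_k)\le\sum_ax^k_a|\Lambda_a|$.

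Sum these bounds over all commodities, and write the terms involving $\Lambda_a$ as an integral over $\theta\in\Lambda_a$. A level $\theta$ belongs to $I_m$ for at most three values of $m$. For each of them, (4) bounds the contribution of $J_m$ to the integrand by

$$\frac{1+\delta}{1-15\delta}\big((1+3\delta)x^{J_m}_a+3\delta q\big)\le(1+23\delta)x^{J_m}_a+4\delta q.$$

Every commodity outside these classes contributes at most $x^k_a$. The integrand is therefore at most $(1+23\delta)x_a+12\delta q\le U_a$. These terms are absorbed by the second sum in (5), and the remaining terms give the stated bound. □

**Proposition 4.** *If $q\ge\delta^{-5}$, a group can be routed integrally in randomized polynomial time, with loads at most $(1+23\delta)x_a+13\delta q$ and expected cost $O(\delta^{-8}\log q)\,C$.*

*Proof.* Lemmas 6 and 7 give $\mathbb E\Phi=O(\delta^{-4})C$, and Lemma 6 bounds $\mathbb Ef(H)$. The load bound follows from the definition of $U_a$ and $\delta q\ge1$. □

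### 4.4. The Approximation Guarantee

**Theorem 1.** *Consider a feasible NDCL instance of size $n$, with unit demands and capacity $L\ge2$, whose commodities are partitioned into $d$ groups, each with a common origin or destination. For every $\varepsilon\in(0,1]$, a randomized algorithm finds one path per commodity such that every load is at most*

$$\max\{(1+\varepsilon)L,\ L+d-1\}.$$

*It can achieve either of the following guarantees:*

- *expected cost $O(d\varepsilon^{-8}\log L)\cdot\mathrm{OPT}$ in time $2^{O(L)}n^{O(1)}$;*
- *expected cost $O(d\varepsilon^{-8}h^2L^{1/h}\log L)\cdot\mathrm{OPT}$ in time $n^{O(h)}$, for any integer $h\ge1$.*

*Proof.* Let $\delta=1/\lceil100/\varepsilon\rceil$. If $Z_0=0$ or $q<\delta^{-5}$, use Proposition 1. Its cost is zero in the first case, and at most $L\cdot\mathrm{OPT}\le d\delta^{-5}\mathrm{OPT}$ in the second.

Otherwise, solve (1) by Lemma 2, using the oracle of Lemma 3 or Lemma 4. Apply Proposition 4 to each group and combine the routings. The total expected cost is $O(\delta^{-8}\log q)$ times the cost of the fractional solution, which gives the two stated bounds. Since $q\ge2$, we have $d<L$ and $dq\le2L$. Every load is therefore at most

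$$(1+23\delta)L+13\delta dq\le(1+49\delta)L\le(1+\varepsilon)L.\qquad\square$$

Taking $h=\lceil\log_2L\rceil$ gives ratio $O(d\varepsilon^{-8}\log^3L)$ in time $n^{O(\log L)}$. Combining Theorem 1 with Propositions 2 and 3 gives the following separation.

**Theorem 2.** *Assume NP ≠ RP, and consider NDCL with one destination and a sufficiently large fixed capacity $L$. For every fixed $\varepsilon\in(0,1]$, the best randomized polynomial-time approximation ratio with loads at most $(1+\varepsilon)L$ is $\Theta(\log L)$. With loads at most $L$, the best ratio is $L^{\Omega(1)}$.*

## 5. Conclusions

For directed networks with one hub, constant capacity fixed-charge design becomes as approximable as set cover with sets of size $L$, up to a constant factor, once a fixed percentage of spare capacity is allowed. The algorithm extends to $d$ hubs with a factor $d$ in cost, and with loads at most $\max\{(1+\varepsilon)L,\ L+d-1\}$.

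Three questions remain. The dependence on $1/\varepsilon$ must be polynomial, but we have not determined its exponent. We do not know whether the linear dependence on $d$ is necessary, and when $d\ge L$ our method gives nothing beyond Proposition 1. Finally, the rounding runs in polynomial time for every $L$, so any better pricing oracle would directly improve the guarantee for large capacities.

## References

Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. Journal of the ACM 42, 844–856.

Andrews, M., Antonakopoulos, S., Zhang, L., 2016. Minimum-cost network design with (dis)economies of scale. SIAM Journal on Computing 45, 49–66.

Antonakopoulos, S., 2011. Approximating directed buy-at-bulk network design, in: Approximation and Online Algorithms, Springer, pp. 13–24.

Arora, S., Hazan, E., Kale, S., 2012. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8, 121–164.

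Atamtürk, A., Gómez, A., Küçükyavuz, S., 2016. Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems. Networks 67, 299–315.

Balinski, M.L., 1961. Fixed-cost transportation problems. Naval Research Logistics Quarterly 8, 41–54.

Carr, R., Vempala, S., 2002. Randomized metarounding. Random Structures & Algorithms 20, 343–352.

Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., Li, M., 1999. Approximation algorithms for directed Steiner problems. Journal of Algorithms 33, 73–91.

Chen, Y., Li, S., Liang, Z., 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Chouman, M., Crainic, T.G., Gendron, B., 2017. Commodity representations and cut-set-based inequalities for multicommodity capacitated fixed-charge network design. Transportation Science 51, 650–667.

Cui, T., Mirchandani, P., n.d. Constant capacity multicommodity fixed-charge network design problems. Preprint, University of Pittsburgh.

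Erickson, R.E., Monma, C.L., Veinott, A.F., 1987. Send-and-split method for minimum-concave-cost network flows. Mathematics of Operations Research 12, 634–664.

Even, G., Kortsarz, G., Slany, W., 2005. On network design problems: fixed cost flows and the covering Steiner problem. ACM Transactions on Algorithms 1, 74–101.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45, 634–652.

Ghuge, R., Nagarajan, V., 2022. Quasi-polynomial algorithms for submodular tree orienteering and directed network design problems. Mathematics of Operations Research 47, 1612–1630.

Grandoni, F., Laekhanukit, B., Li, S., 2019. O(log² k / log log k)-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm, in: Proceedings of STOC, pp. 253–264.

Gupta, A., Kumar, A., Roughgarden, T., 2003. Simpler and better approximation algorithms for network design, in: Proceedings of STOC, pp. 365–372.

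Hassin, R., Ravi, R., Salman, F.S., 2004. Approximation algorithms for a capacitated network design problem. Algorithmica 38, 417–431.

Helvig, C.S., Robins, G., Zelikovsky, A., 2001. An improved approximation scheme for the group Steiner problem. Networks 37, 8–20.

Krishnaswamy, R., Nagarajan, V., Pruhs, K., Stein, C., 2014. Cluster before you hallucinate: approximating node-capacitated network design and energy efficient routing, in: Proceedings of STOC, pp. 734–743.

Padberg, M.W., Van Roy, T.J., Wolsey, L.A., 1985. Valid linear inequalities for fixed charge problems. Operations Research 33, 842–861.

Raghavan, P., Thompson, C.D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27, 763–803.

Trevisan, L., 2001. Non-approximability results for optimization problems on bounded degree instances, in: Proceedings of STOC, pp. 453–461.

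Zelikovsky, A., 1997. A series of approximation algorithms for the acyclic directed Steiner tree problem. Algorithmica 18, 99–110.
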